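# Issue Alignment in Distributed Vote Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the voting diffusion model, agents meet in pairs and average their scores for some of the candidates. We ask whether the scores of different candidates become correlated across the society. If meetings are i.i.d. on a connected network and every candidate is always discussed, we show that the squared correlation of any two candidates tends to one almost surely, unless one of them reaches exact consensus. We then let each candidate be discussed with probability $p$, and find the time scale and diffusion limit of the correlations on large networks. This second result assumes uniformly chosen edges and a spectral gap that tends to zero, has fixed multiplicity, and is separated from the higher eigenvalues. The initial disagreement must have a non-vanishing component in the gap eigenspace. On a $d$-dimensional torus of $m$ agents, the time scale is $m^{2+4/d}$ meetings. On a ring, the mean squared correlation of the limit process tends to $1/(1+\sqrt{1-p})$.

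## I. Introduction

Opinions on unrelated matters often line up along a single axis, so that a voter's view of one candidate predicts her view of all the others. A basic question about a model of vote aggregation is whether it creates this alignment by itself.

We study this question for the voting diffusion model of Touri, Farnoud, Nedić and Milenkovic [1], which extends randomized gossip [2] to several candidates. The analysis in [1] establishes convergence one candidate at a time, and it singles out binomial selection of the discussed candidates for further study. Rates of convergence for averaging and for gossip rank aggregation are given in [2]–[5]. Our concern is the joint shape of the disagreement that remains. Under binomial selection, the scores of one candidate never affect those of another, and the only link between them is that they pass through the same meetings.

The closest earlier result is due to DeMarzo, Vayanos and Zwiebel [6]; see also [7]. They showed that iterating a fixed averaging matrix makes opinions one-dimensional when a single subdominant eigenvector prevails. This mechanism is absent on rings, tori, stars and complete graphs, where the relevant eigenvalue is multiple. We show that the randomness of the meetings produces alignment on every connected network, provided that all candidates are discussed. For a class of large networks, we also determine how long this takes and how much alignment survives when candidates are sometimes skipped.

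We use the theory of Guivarc'h and Raugi [8], [9], after a reduction that deals with the singularity of gossip matrices. The idea of studying squared gradients through a closed second-moment equation comes from the work of Sau [10], [11], who obtained Gaussian fluctuations for one averaging process on a torus at diffusive times. We work on general graphs and at much later times, when the accumulated fluctuations are of order one. The stationary law that we obtain on the ring has a form familiar from oscillators driven by partly common noise [12].

The paper is organized as follows. Section II describes the model. Section III proves alignment and identifies its time scale. Section IV derives the consequences for partial discussion, tori and rings, and Section V concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\mathbb R^m_0$ for the vectors in $\mathbb R^m$ whose entries sum to zero. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. For a random vector $Z$, we let $\|Z\|_q=(\mathsf E|Z|^q)^{1/q}$. The letter $C$ denotes constants that do not depend on the size of the network.

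## II. Dynamic System Viewpoint

### A. Voting Diffusion with Binomial Selection

There are $m$ agents and $n$ candidates, and $X_{ij}(t)$ is the score that agent $i$ gives candidate $j$ at time $t$. At each step, a pair of agents meets, and both replace their scores for the candidates in a set $S(t)$ by the average of their two scores. We make two assumptions throughout.

1. The pairs are i.i.d., and those of positive probability form a connected graph $G=([m],E)$.
2. Each candidate belongs to $S(t)$ with probability $p\in(0,1]$, independently of everything else.

We call the case $p=1$ *full discussion*.

The average score of each candidate is conserved. Let $y^j(t)\in\mathbb R_0^m$ be the $j$th column of $X(t)$ minus its average. For an edge $e=\{i,i'\}$, let $b_e$ be the difference of the $i$th and $i'$th coordinate vectors. Discussing candidate $j$ along $e$ multiplies $y^j$ by the orthogonal projection
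$$W_e=I-\tfrac12 b_eb_e^T .$$

**Definition 1.** The *correlation* of candidates $j$ and $l$ is
$$\rho_{jl}(t)=\frac{y^j(t)\cdot y^l(t)}{|y^j(t)|\,|y^l(t)|},$$
with the value $0$ if either vector vanishes.

If all correlations are $\pm1$, then $X_{ij}=\bar X_j+z_iv_j$ for some vectors $z$ and $v$, where $\bar X_j$ is the average score. An agent's whole ballot is then determined by her position $z_i$ on one axis. Correlations describe only the shape of the disagreement, whose size tends to zero.

### B. Some Examples

- *Complete graph.* Let $p=1$ and $2^d\le m<2^{d+1}$. Any $2^d$ agents can be averaged exactly by a finite sequence of meetings (see [13]). Averaging the first $2^d$ agents and then the last $2^d$ leaves at most two distinct ballots. This sequence eventually occurs, so the columns $y^j$ become proportional in finite time.
- *Ring.* The expected dynamics damps the longest sine wave and the longest cosine wave at the same rate. Two candidates that start from these waves stay uncorrelated under the expected dynamics. Any alignment between them must come from the noise.

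## III. Alignment Analysis

Our first result needs no spectral assumption.

**Theorem 1.** *Under full discussion, there is $\delta>0$, depending only on the law of the communicating pair, with the following property. For every initial profile and all candidates $j,l$, almost surely either one of $y^j,y^l$ vanishes in finite time, or*
$$1-\rho_{jl}(t)^2\le e^{-\delta t}\quad\text{for all large }t .$$

A semigroup of invertible linear maps is *strongly irreducible* if it preserves no finite union of proper nonzero subspaces. It is *contracting* if some rank-one map is a limit of scalar multiples of its elements. We use the following known result.

**Theorem 2** ([8]; [9, Part A, Ch. III]). *Let $M_1,M_2,\dots$ be i.i.d. invertible maps of a Euclidean space of dimension at least two, with $\mathsf E\log^+\|M_1^{\pm1}\|<\infty$. Suppose that their support generates a strongly irreducible and contracting semigroup. Then there are constants $\chi_1>\chi_2$ such that, for each $v\ne0$, almost surely*
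$$\tfrac1N\log|M_N\cdots M_1v|\to\chi_1,\qquad \tfrac1N\log\|\wedge^2(M_N\cdots M_1)\|\to\chi_1+\chi_2 .$$

The matrices $W_e$ are singular, so we first extract invertible maps from them. Let $\Gamma$ be the set of all their finite products, including $I$, acting on $\mathbb R^m_0$. It is closed under transposition.

The action of $\Gamma$ is irreducible. Indeed, an invariant subspace containing $x\neq0$ contains every $x-W_ex$, and hence some $b_e$. It then contains $b_f$ for each edge $f$ adjacent to $e$, so by connectivity it is all of $\mathbb R_0^m$.

Let $r$ be the least rank in $\Gamma$. Choose $P_0\in\Gamma$ of rank $r$, put $P=P_0^TP_0$, and let $U$ be the range of $P$. By minimality, $PQP$ has rank $r$ for every $Q\in\Gamma$. Thus $PQ$ maps $U$ bijectively onto $U$.

**Lemma 1.** *If $r\ge2$, the semigroup $\Lambda=\{PQP|_U:Q\in\Gamma\}$ is contracting and strongly irreducible.*

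*Proof.* Let $\mathcal C$ be the closure of $\Gamma$. Suppose that $\mathcal C$ contains an orthogonal projection $\Pi$ of rank at least two, and choose $e$ with $\Pi b_e\ne0$. The powers of
$$\Pi W_e\Pi=\Pi-\tfrac12(\Pi b_e)(\Pi b_e)^T$$
converge to an orthogonal projection whose rank is smaller by one. Starting from $I$, we obtain $zz^T\in\mathcal C$ for a unit vector $z$. By irreducibility, $v=PQz\ne0$ for some $Q\in\Gamma$. Hence $vv^T$ is a limit of elements of $\Lambda$, and $\Lambda$ is contracting. Likewise, $(Mv)(Mv)^T$ is such a limit for every $M\in\Lambda$.

The action of $\Lambda$ is irreducible, since $\Gamma Pu$ spans $\mathbb R^m_0$ for each nonzero $u\in U$. Suppose that it is not strongly irreducible. Among the nonzero subspaces with a finite orbit under the group generated by $\Lambda$, choose one of least dimension, and let $\mathcal L$ be its orbit. The family $\mathcal L$ has at least two members and spans $U$. Distinct members intersect trivially, and $\Lambda$ permutes them transitively.

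We claim that if $M_N\in\Lambda$ and $M_N\to ww^T\neq 0$, then $w$ lies in one member of $\mathcal L$ and is orthogonal to all the others. We may assume that all $M_N$ induce the same permutation $\sigma$. If $V\in\mathcal L$ is not orthogonal to $w$, then $w\in\sigma V$. Such a $V$ exists because $\mathcal L$ spans $U$, and it is unique because $w$ lies in at most one member. The member containing $w$ is not orthogonal to $w$, so it equals $V$. This proves the claim.

Let $V_1$ be the member containing $v$, and choose $v'=Mv$ in another member. By the claim, $v'\perp V_1$. For $Q\in\Gamma$, the map $PQ^TQP|_U$ is positive definite, and one of its powers preserves $V_1$. Hence it preserves $V_1$ itself. The nonzero vectors $x=Pv$ and $x'=Pv'$ therefore satisfy $Qx\perp Qx'$ for all $Q\in\Gamma$. Comparing $Q$ with $W_eQ$ gives
$$(b_e\cdot Qx)(b_e\cdot Qx')=0\quad\text{for all }e\in E,\ Q\in\Gamma. \tag{1}$$

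Choose $Q$ and a chain $e_0,\dots,e_s$ of successively adjacent edges such that $b_{e_0}\cdot Qx\ne0$ and $b_{e_s}\cdot Qx'\ne0$, with $s$ as small as possible. By (1), we have $s\ge1$ and $b_{e_0}\cdot Qx'=0$. By minimality, $b_{e_1}\cdot Qx=0$. Replacing $Q$ by $W_{e_0}Q$ leaves $Qx'$ unchanged and makes $b_{e_1}\cdot Qx$ nonzero. This shortens the chain, a contradiction. ∎

*Proof of Theorem 1.* Write $P$ as a word of length $w\geq 1$ in the matrices $W_e$. Divide time into blocks of $w$ steps, and mark each block that spells this word independently with probability $1/2$. Let $T_0<T_1<\cdots$ be the ends of the marked blocks. At time $T_0$, all columns lie in $U$. This settles the cases $r=0$ and $r=1$.

Let $r\ge2$, and let $M_N$ be the restriction to $U$ of the product of the updates between $T_{N-1}$ and $T_N$. These maps are invertible, i.i.d., and independent of the profile at $T_0$. Since $W_e^2=W_e$, any word can be padded to a length divisible by $w$. Hence the support of $M_1$ contains $\Lambda$.

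The gap $T=T_1-T_0$ has finite mean. The subspace $U$ is rational, and $2^TM_1$ maps the lattice $U\cap\mathbb Z^m$ into itself. Thus $|\det M_1|\ge2^{-rT}$. Together with $\|M_1\|\le1$, this gives $\|M_1^{-1}\|\le2^{rT}$, so Theorem 2 applies.

Suppose that neither column vanishes at $T_0$. Projections do not increase lengths or areas. Therefore, for $T_N\le t<T_{N+1}$,
$$\sqrt{1-\rho_{jl}(t)^2}\le\frac{|y^j(T_N)\wedge y^l(T_N)|}{|y^j(T_{N+1})|\,|y^l(T_{N+1})|}\le e^{-(\chi_1-\chi_2-o(1))N}.$$
Since $T_N/N\to\mathsf ET$, the result follows. ∎

### A. Time Scale and Limiting Dynamics

We now fix $n$ and $p$ and consider a sequence of networks with $m\to\infty$. The communicating pair is uniform on $E$. Let $L=\sum_eb_eb_e^T$ be the Laplacian, acting on $\mathbb R^m_0$, and let $\lambda$ be its least eigenvalue. Rescaling a column does not change the correlations, so we normalize $|y^j(0)|=1$. We assume the following.

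- **(A1)** We have $\lambda\to0$. The multiplicity $k$ of $\lambda$ is fixed, and all other eigenvalues are at least $(1+c)\lambda$ for a fixed $c>0$.
- **(A2)** For each $j$, we have $\Phi^Ty^j(0)\to A^j(0)\ne0$, where the columns of the $m\times k$ matrix $\Phi$ form an orthonormal basis of the eigenspace of $\lambda$.

The time scale is set by the fourth powers of the gradients of this eigenspace. Put
$$g_e=\Phi^Tb_e\in\mathbb R^k,\qquad \nu=\sum_{e\in E}|g_e|^4 .$$
To describe the limit, define a matrix indexed by the edges:
$$K_{ef}=\frac14\int_0^\infty\big(b_e^Te^{-uL/2}b_f\big)^2du .$$
It is symmetric with nonnegative entries, and each row sums to $\frac14\int_0^\infty b_e^TLe^{-uL}b_e\,du=\frac12$. For $\theta\in\{p,1\}$ and $u,u',v,v'\in\mathbb R^k$, let
$$B_\theta(u,u';v,v')=\lim_{m\to\infty}\frac{\theta}{4\nu}\sum_{e,f}(g_e\cdot u)(g_e\cdot u')\,[(I-\theta K)^{-1}]_{ef}\,(g_f\cdot v)(g_f\cdot v'). \tag{2}$$
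These expressions are bounded because $\|K\|\le\frac12$. We pass to a subsequence, if necessary, so that the limits exist.

We say that a $k\times k$ matrix Brownian motion $N$ has covariance $B$ if
$$\mathsf E[(u^TN(1)v)(u'^TN(1)v')]=B(u,u';v,v').$$
Entrywise, $0\le(I-pK)^{-1}\le(I-K)^{-1}$. Hence $B_p$ and $B_1-B_p$ are covariances: before the limit, they are realized by combinations of the matrices $g_eg_f^T$ with independent Brownian coefficients.

Let $N^0,\dots,N^n$ be independent, where $N^0$ has covariance $B_p$ and the others have covariance $B_1-B_p$. Consider the Itô equations
$$dA^j=(dN^0+dN^j)A^j,\qquad j\in[n]. \tag{3}$$
They are linear, so their solutions never vanish. Let $R_{jl}(\tau)$ be the cosine of the angle between $A^j(\tau)$ and $A^l(\tau)$.

**Theorem 3.** *Assume (A1), (A2) and the convergence in (2). Let $t=t_m$ satisfy $\lambda t/|E|\to\infty$ and $p\nu t/|E|\to\tau\in[0,\infty)$. Then $(\rho_{jl}(t))_{j,l}$ converges in distribution to $(R_{jl}(\tau))_{j,l}$.*

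After the relaxation time $|E|/(p\lambda)$, the correlations thus stay frozen until the much later time $|E|/(p\nu)$.

For the proof, we use continuous time $s$, in which each edge rings at rate $1/p$. Along each edge, a given candidate is then discussed at rate $1$, and two given candidates are discussed together at rate $p$.

The quantity $b_e^TL^{-1}b_e$ is the effective resistance of an edge, so
$$b_e^TL^{-1}b_e\le1. \tag{4}$$
Let $\varepsilon=\max_e|g_e|^2$. From (4) and $\sum_e|g_e|^2=k\lambda$, we get
$$\varepsilon\le\lambda,\qquad \max\{\varepsilon^2,\ k^2\lambda^2/|E|\}\le\nu\le k\varepsilon\lambda. \tag{5}$$
Set $\ell=\lceil\log(1/\varepsilon)\rceil$ and $h=\ell^4/\lambda$, so that $\varepsilon\lambda h\to0$ and $\nu h\to0$. We write $O(\varepsilon^\infty)$ for a quantity that is $O(\varepsilon^q)$ for every $q$. By (5), such a quantity is $o(\nu)$.

For a column $y$, define
$$x(s)=e^{\lambda s/2}y(s),\qquad a(s)=\Phi^Tx(s),\qquad H_s=e^{(\lambda I-L)s/2}.$$
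Assumption (A1) gives $\|H_s-\Phi\Phi^T\|\le e^{-c\lambda s/2}$. By Duhamel's formula,
$$x(s)=H_sx(0)-\frac12\sum_f\int_0^sH_{s-u}b_f\,(b_f\cdot x(u-))\,d\mathcal M_f(u), \tag{6}$$
where $\mathcal M_f$ is the compensated count of the updates of this column along $f$. In particular, $a$ is a martingale with jumps $-\frac12g_e(b_e\cdot x)$.

An update along $e$ lowers $|y|^2$ by $\frac12(b_e\cdot y)^2$. Hence $|y|$ is nonincreasing, and on every sample path
$$\sum_{\text{updates}}(b_e\cdot y)^2\le2|y(0)|^2. \tag{7}$$
Combining (4), (6) and (7), we obtain
$$\int_0^\infty\mathsf E\big|y(s)-e^{-sL/2}y(0)\big|^2ds=\frac14\sum_fb_f^TL^{-1}b_f\int_0^\infty\mathsf E(b_f\cdot y(u))^2du\le\frac12|y(0)|^2. \tag{8}$$

The next two lemmas hold uniformly over deterministic initial states.

**Lemma 2.** *For fixed $q\ge2$ and large $m$, the following statements hold.*

*(a) For every $s$, we have $\sup_{u\le s}\|x(u)\|_q\le C\big(|x(0)|+\sup_{u\le s}\|a(u)\|_q\big)$.*

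*(b) We have $\sup_{u\le h}\|x(u)\|_q\le C|x(0)|$ and $\big\|\sup_{u\le h}|a(u)-a(0)|\big\|_q\le C(\varepsilon\lambda h)^{1/2}|x(0)|$.*

*Proof.* Let $h_0=c_0/\lambda$, where the constant $c_0$ satisfies $e^{-cc_0/4}\le\frac18$. Let $\zeta$ be the average of $|y(s)-e^{-sL/2}y(0)|$ over $s\in[h_0-\lambda^{-1/2},h_0]$. Since $|y|$ is nonincreasing,
$$|x(h_0)|\le e^{\sqrt\lambda/2}\big(|a(0)|+\tfrac18|x(0)|\big)+e^{c_0/2}\zeta .$$
We have $\zeta\le2|x(0)|$, and (8) gives $\mathsf E\zeta^2\le\sqrt\lambda\,|x(0)|^2$. Thus $\|\zeta\|_q=o(1)|x(0)|$. By the Markov property,
$$\|x(s+h_0)\|_q\le2\|a(s)\|_q+\tfrac12\|x(s)\|_q. \tag{9}$$
Within an interval of length $h_0$, the norm $|x|$ grows by a factor of at most $e^{c_0/2}$. Iterating (9) proves (a).

By (7), the quadratic variation of $a$ over $[s,s+h_0]$ is at most $C\varepsilon|x(s)|^2$. The Burkholder–Davis–Gundy inequality yields
$$\Big\|\sup_{u\le h}|a(u)-a(0)|\Big\|_q\le C(\varepsilon\lambda h)^{1/2}\sup_{u\le h}\|x(u)\|_q .$$
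Substituting this into (a) and using $\varepsilon\lambda h\to0$ proves (b). ∎

The gradients of $x$ are not close to those of its slow component $\Phi a$, because the meetings keep roughening the profile. The following lemma computes the correction.

**Lemma 3.** *Let $\theta=1$ if $j=l$ and $\theta=p$ otherwise, and put $z_f=(g_f\cdot a^j(0))(g_f\cdot a^l(0))$. If $|w_e|\le|g_e|^2$ for all $e$, then*
$$\sum_ew_e\,\mathsf E\big[(b_e\cdot x^j(h))(b_e\cdot x^l(h))\big]=w^T(I-\theta K)^{-1}z+o(\nu)\,|x^j(0)|\,|x^l(0)| .$$

*Proof.* By homogeneity, we may assume that both initial norms are $1$. Let $F_e(s)=\mathsf E[(b_e\cdot x^j(s))(b_e\cdot x^l(s))]$. From (6),
$$F(s)=F^0(s)+\theta\int_0^s\kappa(u)F(s-u)\,du, \tag{10}$$
where
$$F^0_e(s)=(b_e^TH_sx^j(0))(b_e^TH_sx^l(0)),\qquad \kappa_{ef}(u)=\tfrac14(b_e^TH_ub_f)^2 .$$

Put $h_1=\ell^2/\lambda$ and $K^{[s]}=\int_0^s\kappa(u)du$. For $h_1\le s\le h$,
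$$\sum_f|K^{[s]}_{ef}-K_{ef}|\le\frac14\int_0^h(e^{\lambda u}-1)\,b_e^TLe^{-uL}b_e\,du+e^{-\lambda h_1}.$$
Expand $b_e$ in eigenvectors of $L$. The eigenvalue $\lambda$ contributes at most $\varepsilon\lambda h$ to the integral. Any other eigenvalue $\mu$ contributes at most its spectral weight times $\lambda/(\mu-\lambda)\le C\lambda/\mu$. By (4), these contributions sum to $O(\lambda)$. Since the matrices are symmetric, $\|K^{[s]}-K\|\to0$. Moreover, the row and column sums of $K^{[s]}$ are at most $\frac23$ for large $m$.

Consequently, (10) gives $\sup_{s\le h}|F_e(s)|\le C$ and
$$\int_0^h\sum_e|F_e(s)|\,ds\le3\int_0^h\sum_e|F_e^0(s)|\,ds\le C\lambda h .$$
The last step uses $\int_0^hx^TLH_s^2x\,ds\le\lambda h+C$ for unit vectors $x$.

For $u\ge h_1$, we have $F_e^0(u)=z_e+O(\varepsilon^\infty)$ and $\kappa_{ef}(u)\le\varepsilon|g_e|^2+O(\varepsilon^\infty)$. Hence, for $h_1\le s\le h$, the following holds entrywise:
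$$\Big|F(s)-z-\theta\int_0^{h_1}\kappa(u)F(s-u)\,du\Big|\le\eta,\qquad \eta_e=C\varepsilon\lambda h|g_e|^2+O(\varepsilon^\infty).$$

Let $K'=K^{[h_1]}$ and $F^*=(I-\theta K')^{-1}z$, and define
$$D_e^{(i)}=\sup_{ih_1\le s\le h}|F_e(s)-F_e^*|.$$
Then $D_e^{(0)}\le C$ and $D^{(i+1)}\le K'D^{(i)}+\eta$. After $\ell^2$ iterations,
$$|F_e(h)-F_e^*|\le C(2/3)^{\ell^2}+[(I-K')^{-1}\eta]_e .$$
The vectors $w$, $z$ and $(|g_e|^2)_e$ have Euclidean norm at most $\sqrt\nu$, and $\sum_e|w_e|\le k\lambda$. Therefore
$$|w^T(F(h)-F^*)|\le C\varepsilon\lambda h\,\nu+O(\varepsilon^\infty)=o(\nu).$$
Replacing $K'$ by $K$ in $w^TF^*$ also costs $o(\nu)$. ∎

*Proof of Theorem 3.* From now on, $x$ and $a$ collect all $n$ columns. Let $s_m=pt/|E|$, so that $\lambda s_m\to\infty$ and $\nu s_m\to\tau$. With $\theta_{jl}$ as in Lemma 3, the predictable covariation of $a^j$ and $a^l$ has density
$$V^{jl}=\frac{\theta_{jl}}4\sum_eg_eg_e^T\,(b_e\cdot x^j)(b_e\cdot x^l).$$
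Put $V=\sum_j\operatorname{tr}V^{jj}$, and note that $V\le C|x|^2$. Let $\Sigma^{jl}(a)$ be the matrix of the form $B_{\theta_{jl}}(\cdot,\cdot;a^j,a^l)$. Writing $\mathcal F_s$ for the natural filtration, Lemma 3 gives, for $s\ge h$,
$$\mathsf E[V^{jl}(s)\mid\mathcal F_{s-h}]=\nu\,\Sigma^{jl}(a(s-h))+o(\nu)|x(s-h)|^2. \tag{11}$$
By Lemma 2(b), with conditional probability $1-O(\varepsilon^\infty)$,
$$|a(s)-a(s-h)|\le\varepsilon^{1/4}|x(s-h)|,\qquad |x(s)|\le\varepsilon^{-1/4}|x(s-h)|. \tag{12}$$
Consider a quantity bounded by $C(|x(s)|+|x(s-h)|)^i$, with $i\le4$. By the same lemma and the Cauchy–Schwarz inequality, the failure of (12) contributes only $o(\nu)|x(s-h)|^i$ to its conditional expectation.

*Step 1: moments.* The drift of $|a|^4$ is at most $C(|a|^2V+\nu|x|^4)$. By (11), (12) and Lemma 2(b),
$$\frac d{ds}\mathsf E|a(s)|^4\le C\nu\,\mathsf E|x(s-h)|^4\qquad(s\ge h).$$
Lemma 2 and Gronwall's inequality now give, for every fixed $T$,
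$$\sup_{s\le T/\nu}\mathsf E|x(s)|^4\le C. \tag{13}$$

*Step 2: the slow components.* Let $f$ be smooth and compactly supported. Let $\psi(s,a)$ be the expectation of $f(A(\nu(s_m-s)))$ when (3) starts at $a$. The solution of (3) is linear in its initial point and has all moments. Hence the first three derivatives of $\psi$ in $a$ are uniformly bounded. The backward Kolmogorov equation and Dynkin's formula give
$$\mathsf Ef(a(s_m))-\psi(0,a(0))=\int_0^{s_m}\mathsf E\Big[\frac12\sum_{j,l}\big\langle\partial^2_{jl}\psi(s,a(s)),\,V^{jl}(s)-\nu\Sigma^{jl}(a(s))\big\rangle+\mathcal R(s)\Big]ds .$$
Each jump of $a$ is at most $\sqrt\varepsilon\,|x|$, so the Taylor remainder satisfies $|\mathcal R|\le CV\min\{1,\sqrt\varepsilon\,|x|\}$.

The times $s\le h$ contribute $O(\varepsilon\lambda h+\nu h)=o(1)$, by Lemma 2(b). For $s\ge h$, replace $a(s)$ by $a(s-h)$ in $\partial^2\psi$ and in $\Sigma$. By (11)–(13), the expected cost of this replacement is $o(\nu)$, and $\mathsf E|\mathcal R(s)|=o(\nu)$. Conditioning on $\mathcal F_{s-h}$ and applying (11) shows that the remaining expectation is also $o(\nu)$. These bounds are uniform in $s$, and $s_m=O(1/\nu)$. Since $\psi(0,a(0))\to\mathsf Ef(A(\tau))$, we conclude that $a(s_m)$ converges in distribution to $A(\tau)$.

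*Step 3: the whole profile.* Let $s^*$ be the time of the $t$th ring. It has mean $s_m$ and variance $ps_m/|E|$, which is $O(\lambda^{-2})$ by (5). Fix a large constant $J$, and put
$$s_0=s_m-3J/\lambda,\qquad \mathcal I=[s_m-J/\lambda,\ s_m+J/\lambda].$$
Then $s^*\in\mathcal I$ with probability $1-O(J^{-2})$.

Let $\xi(s)=x(s)-H_{s-s_0}x(s_0)$. By (8) and (13), the integral of $|\xi|^2$ over $[s_0,s_0+4J/\lambda]$ is bounded in probability. Thus, simultaneously for all $s\in\mathcal I$, the interval $[s-\lambda^{-1/2},s]$ contains a time at which $|\xi|=o_P(1)$. Monotonicity of $|y^j|$ gives, uniformly on $\mathcal I$,
$$|a^j(s)|\le|x^j(s)|\le|a^j(s_0)|+e^{-cJ/2}|x^j(s_0)|+o_P(1).$$
Lemma 2(b) also gives $\sup_{s\in\mathcal I}|a(s)-a(s_0)|=o_P(1)$.

Let $m\to\infty$ and then $J\to\infty$. We find that $a(s^*)-a(s_m)$ and
$$|x^j(s^*)-\Phi a^j(s^*)|^2=|x^j(s^*)|^2-|a^j(s^*)|^2$$
tend to zero in probability. Since $\Phi$ is an isometry and $A^j(\tau)\ne0$, the theorem follows. ∎

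*Remark (independent initial scores).* Suppose that $m\le\lambda^{-C}$, as on tori. For $\tau>0$, we may then replace (A2) and the normalization by i.i.d. standard Gaussian initial scores. The vectors $A^j(0)$ become independent standard Gaussians.

To see this, average (10) over the initial state. By (4), $\int_0^hF_e^0(s)ds\le h|g_e|^2+C$, and hence $\mathsf E|a(h)-a(0)|^2\le C(\nu h+\lambda)\to0$. Also, (9) gives $\|x(h)\|_2\le C+C2^{-h/h_0}\sqrt m=O(1)$. The proof above used only the boundedness of $|x(0)|$ and the convergence of $a(0)$, so it applies conditionally from time $h$.

## IV. Implications

We now examine the long-run behavior of the limit in Theorem 3. Throughout this section, $m$ tends to infinity before $\tau$ does.

### A. Full and Partial Discussion

We say that the slow modes *overlap* if $B_1(u,u;v,v)>0$ for all nonzero $u,v\in\mathbb R^k$. This excludes pairs of slow modes whose gradients live in distant parts of the network.

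**Theorem 4.** *In the setting of Theorem 3, let $j\ne l$.*

*(a) If $k=1$, then $R_{jl}(\tau)^2=1$ for all $\tau\ge0$ and all $p$.*

*(b) If $k\ge2$, the slow modes overlap, and $p=1$, then $1-R_{jl}(\tau)^2\to0$ almost surely as $\tau\to\infty$.*

*(c) If $k\ge2$, the slow modes overlap, and $p<1$, then $R_{jl}(\tau)$ converges in distribution as $\tau\to\infty$. Its limit has a positive density on $(-1,1)$ and does not depend on the initial profile.*

*Proof.* (a) This is immediate.

(b) Here $A^j(\tau)=M(\tau)A^j(0)$ for a common flow $dM=dN^0M$. Its increments over unit intervals are i.i.d. and invertible, and they and their inverses have all moments. By overlap, $M(\tau)v$ is an elliptic diffusion on $\mathbb R^k\setminus\{0\}$. Hence $M(1)v$ has a density for every $v\neq0$, which gives strong irreducibility.

Give the unit vector $g_e/|g_e|$ the weight $|g_e|^4/\nu$, and let $g$ lie in the support of a subsequential limit of these probability measures. Since $(I-K)^{-1}\ge I$ entrywise, (2) shows that $gg^T$ belongs to the linear support of $N^0(1)$. By the support theorem [14], the support of $M(1)$ is invariant under left multiplication by $\exp(\sigma gg^T)$ for every real $\sigma$. As $e^{-\sigma}\exp(\sigma gg^T)\to gg^T$ when $\sigma\to\infty$, the semigroup is contracting.

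Theorem 2 now gives exponential convergence along integer times. By the moment bounds and the Borel–Cantelli lemma, the distortion within the $N$th unit interval is $e^{o(N)}$. The convergence therefore holds along all times.

(c) The directions of $A^j$ and $A^l$ form a diffusion with smooth coefficients on the compact connected manifold $\mathbb S^{k-1}\times\mathbb S^{k-1}$. By (2),
$$(B_1-B_p)(u,u;v,v)\ge(1-p)B_1(u,u;v,v)>0$$
for nonzero $u,v$. The independent noises $N^j$ and $N^l$ thus make this diffusion elliptic. Its law converges to a unique invariant law with a smooth positive density, and the claim follows. ∎

In this limit, alignment caused by a simple eigenvalue survives any fixed rate of skipping. Alignment caused by noise is complete only under full discussion.

### B. Tori and Rings

**Theorem 5.** *Fix $d\ge1$, let $G$ be the $d$-dimensional discrete torus with side $m^{1/d}$, and assume (A2).*

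*(a) Assumption (A1) holds with $k=2d$, the limits (2) exist, and the slow modes overlap. The time scale in Theorem 3 is*
$$\frac{|E|}{p\nu}\sim\frac{m^{2+4/d}}{64\pi^4p}.$$

*(b) For $d=1$ and $j\neq l$, we have $R_{jl}=\cos D$, where, for a standard Brownian motion $\beta$,*
$$dD=\sqrt{\frac18\Big(1-\frac p{2-p}\cos2D\Big)}\;d\beta. \tag{14}$$

*(c) For $d=1$ and $p<1$, the law of $\tan D(\tau)$ converges to the centered Cauchy law of scale $\sqrt{1-p}$. For $d=1$, $p=1$ and $D(0)\in(0,\pi)$, we have $\tau^{-1}\log(1-R_{jl}^2)\to-\frac14$ almost surely, and $R_{jl}\to1$ with probability $1-D(0)/\pi$. On the ring, for every $p\in(0,1]$,*
$$\lim_{\tau\to\infty}\mathsf E\,R_{jl}(\tau)^2=\frac1{1+\sqrt{1-p}} .$$

*Proof.* (a) We have $\lambda=4\sin^2(\pi m^{-1/d})$, and for large $m$ all other eigenvalues are at least $2\lambda$. The eigenspace is spanned by the longest sine and cosine waves in the $d$ coordinate directions. For an edge in direction $i$, the vector $g_e$ is supported on the corresponding two coordinates, where it equals
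$$\sqrt{2\lambda/m}\,(\cos\varphi_e,\sin\varphi_e).$$
The angle $\varphi_e$ depends only on the $i$th coordinate of the edge and takes equally spaced values. Thus $\nu=4d\lambda^2/m$, which gives the time scale.

By (4), the times $u\geq u_0$ contribute at most $\frac14b_e^Te^{-u_0L}b_e\le1/(4u_0)$ to a row sum of $K$. On bounded time intervals, the heat kernel of the torus converges in $\ell^2$ to that of $\mathbb Z^d$. Hence the rows of $K$ converge in $\ell^1$ to those of a translation-invariant kernel. On slowly varying functions, $(I-\theta K)^{-1}$ therefore acts asymptotically as a fixed $d\times d$ matrix on the edge directions. The sums in (2) converge as Riemann sums.

For overlap, note that $(I-K)^{-1}\ge I+K$ entrywise. For adjacent edges, $K_{ef}$ is bounded below by a positive constant, because $|b_e\cdot b_f|=1$ and $\|L\|\le4d$. Choose directions in which $u$ and $v$ have nonzero components. If these directions coincide, keep only the terms $e=f$ in (2), and use that the average of $\cos^2(\varphi-\alpha)\cos^2(\varphi-\alpha')$ is at least $\frac18$. If they differ, keep the adjacent edges in the two directions, for which the corresponding average is $\frac14$. In both cases $B_1(u,u;v,v)>0$.

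(b) For $d=1$, the matrix in (a) is the scalar $(1-\theta/2)^{-1}$. With $\omega$ uniform on the unit circle,
$$B_\theta(u,u';v,v')=\frac{\theta}{2(2-\theta)}\,\mathsf E[(\omega\cdot u)(\omega\cdot u')(\omega\cdot v)(\omega\cdot v')].$$
Let $\alpha_j$ be a continuous argument of $A^j$. By Itô's formula, its drift is a multiple of the average of $\cos^3\varphi\sin\varphi$, which is zero. The same formula gives
$$d\langle\alpha_j,\alpha_l\rangle=\frac{\theta_{jl}}{16(2-\theta_{jl})}\cos2(\alpha_j-\alpha_l)\,d\tau ,$$
including for $j=l$. Taking $D=\alpha_j-\alpha_l$ gives (14).

(c) For $p<1$, equation (14) is elliptic on the circle. Its invariant density is proportional to the reciprocal of its squared diffusion coefficient, and hence to
$$\frac1{(1-p)\cos^2D+\sin^2D}.$$
Under this law, $\tan D$ is Cauchy of scale $\sqrt{1-p}$. It follows that $\mathsf E\cos^2D=1/(1+\sqrt{1-p})$.

For $p=1$, the points $0$ and $\pi$ are fixed, and on $(0,\pi)$ the equation is $dD=\frac12\sin D\,d\beta$. Then
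$$d\log\sin D=\tfrac12\cos D\,d\beta-\tfrac18\,d\tau,$$
which gives the exponential rate. Finally, $D$ is a bounded martingale with limit in $\{0,\pi\}$, which gives the stated probability. ∎

The relaxation time of the torus has order $m^{1+2/d}$. Under full discussion, the alignment time is therefore of the order of its square.

## V. Conclusion

We showed that i.i.d. meetings with full discussion make the remaining disagreement one-dimensional on every connected network. Under (A1) and (A2), we found the time scale $|E|/(p\nu)$ on which the correlations evolve, identified their limit under binomial selection, and solved the limit explicitly on the ring.

Two questions remain open here. Theorem 1 gives no explicit rate, and Theorem 3 does not cover networks whose spectral gap stays positive or has growing multiplicity. It would also be interesting to know whether state-dependent subject processes, such as top-$k$ selective gossip, promote alignment or prevent it.
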